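# Do Age Rewards Keep Information Fresh When the Points of Interest Set the Prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile crowd-learning service can keep its records of points of interest (PoIs) fresh by rewarding each user in proportion to the age of information (AoI) of the record that the user updates. Existing analyses take the prices at the PoIs as given. However, a gas station or a garage chooses its price, and an age reward brings it customers even when that price is high. We study the resulting game when users arrive as a Poisson process and ignore congestion, and each PoI holds one price subject to a cap $p_{\max}$. We first obtain the stationary law of the ages in closed form. We then consider a large market with a mean reward of $B$ per user and continuously distributed unit costs with lowest value $c<p_{\max}-B$. Uniformly over all Nash equilibria, pure or mixed, the mean price paid tends to $c+B$, the mean posted price tends to the cap, and the price of anarchy (PoA) of the AoI tends to $1-B/(p_{\max}-c)$. Thus prices absorb the whole reward, and the loss of freshness persists however narrow the cost distribution is. Finally, we show that a staleness fee on the PoIs confines all equilibrium prices to the range of the costs and gives a PoA bound that does not depend on the cap.

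## I. Introduction

Many information services learn the state of scattered points of interest (PoIs), such as fuel prices or parking rates, from the users who visit them. Since users prefer PoIs with low recorded prices, the other records become outdated. Li and Liu [1], [2] formalized this problem through the age of information (AoI) and proposed a reward of $\beta$ per unit of age. They bounded the price of anarchy (PoA) of this linear mechanism, and showed that it is $O(1/\beta)$ in a deterministic setting.

In their model, the users are selfish but the PoIs are passive. Yet a PoI that sells something controls the number in its record, and that number determines when its next customer comes. This raises three questions:

1. If the PoIs set their prices selfishly, who ends up with the reward?
2. How fresh is the information in equilibrium?
3. If freshness suffers, can the provider restore it without knowing the PoIs' costs?

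Two difficulties arise. First, a PoI's best response depends on how its market share varies with its price, which drift bounds on the age do not reveal. Second, the game can have several equilibria with very different ages, so it is not enough to exhibit one.

We answer the three questions for $N$ PoIs that each hold one price, with Poisson arrivals and no congestion. The mean reward per user is then $B=N\beta$. Our results are as follows:

- First, we find the joint stationary law of the ages for arbitrary prices (Theorem 1). The average age exceeds its optimum by exactly the mean posted price minus the mean paid price, divided by $2\beta$.

- Next, we show that for all costs and all $\beta$ there is a pure equilibrium in which at least $N-2$ PoIs post the price cap. We also bound how many PoIs can stay below the cap in any pure equilibrium (Theorem 2).

- Our main result covers all equilibria, pure or mixed (Theorems 3 and 4). In a large market with continuously distributed costs whose lowest value is $c$, the PoA tends to $(1-B/(p_{\max}-c))^+$ and the mean price paid tends to $\min\{c+B,p_{\max}\}$. In this limit, the linear mechanism is age-optimal only when all users pay the cap.

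- Finally, we charge each PoI a fee proportional to its mean time between updates. Every equilibrium then has PoA at most $s/(B+\beta+s)$, where $s$ is the spread of the costs (Theorem 5).

Section II discusses related work and Section III gives the model. Section IV derives the steady state, and Sections V and VI study the equilibria. Section VII treats the fee, Section VIII gives examples, and Section IX concludes.

## II. Related Work

**a) Incentives for fresh information:** The closest work is [1], [2], from which we take the users' rule, the linear reward and the form of the PoA. Later papers design dynamic rewards and side payments for users who sample paths or queues [3]–[5]. In all of them, the sampled locations make no decisions. Strategic sources appear in [6], [7], but there they sell updates to the party that wants them. To our knowledge, price competition among PoIs under an age reward has not been studied.

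**b) Exact age distributions:** Stochastic hybrid systems give marginal and joint age statistics when updates are driven by a finite Markov chain [8], [9]. Here the choice of the updated PoI depends on the ages themselves. The system turns out to be a machine-repair queue, for which product forms [10] and integral representations [11] are classical. Theorem 1 belongs to that family, and we prove it directly.

**c) Price competition:** Captive customers are known to soften competition [12], [13]. In Varian's model of sales, two sellers may compete while the others post the monopoly price [14], which resembles Theorem 2(b). In our model all users are identical and compare all records, and it is the reward that makes them captive. Braverman et al. [15] showed that strategic arms can exploit a bandit learner. The idea of proving equilibrium existence through convexity of reciprocal demand is from Caplin and Nalebuff [16].

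## III. Network Model and Problem Statement

We use the model of [1] in continuous time and without the congestion term. There are $N\ge2$ PoIs, and users arrive as a Poisson process of rate one. The provider keeps the last reported price $r_n(t)$ of PoI $n$ and its age $\Delta_n(t)$. A user arriving at time $t$ selects

$$n^*(t)\in\arg\max_n\big(\beta\Delta_n(t)-r_n(t)\big).\tag{1}$$

The user buys one unit there, reports the price, and receives the reward $\beta\Delta_{n^*}(t)$. The age of that PoI is then reset to zero. We write $B\triangleq N\beta$.

PoI $n$ has unit cost $c_n$, where $p_{\min}\le c_1\le\dots\le c_N<p_{\max}$, and we let $s\triangleq c_N-c_1$. Each PoI chooses a price $p_n\in[p_{\min},p_{\max}]$ and holds it. This describes prices that are revised slowly compared with the visits. Age still matters in this regime, because only a visit tells the provider whether a record remains valid.

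Let $x_n$ be the long-run fraction of users who select PoI $n$. Its profit per unit time is

$$\Pi_n=(p_n-c_n)x_n.$$

An *equilibrium* is a Nash equilibrium of this game. In a mixed equilibrium, the prices are drawn independently at the start. The mean *paid* price and the mean *posted* price are

$$\bar p\triangleq\sum_n x_np_n,\qquad \hat p\triangleq\frac1N\sum_n p_n .$$

Let $\overline\Delta$ be the time average of $\frac1N\sum_n\Delta_n(t)$. Under any policy, the $j$th smallest age is at least the time since the $j$th latest arrival, whose mean is $j$. Round-Robin attains these bounds, so the optimal average age is $(N+1)/2$. As in [1], the PoA of an equilibrium is

$$\rho\triangleq1-\frac{(N+1)/2}{\mathbb E[\overline\Delta]},\tag{2}$$

where the expectation is over the prices.

*A Motivating Example (Waiting for the Reward to Grow):* Let all costs equal $c$. Suppose that $N-1$ PoIs post $q$ and the remaining one posts $p\ge q$. After a visit, this PoI is passed over for a time $(p-q)/\beta$. Each rival then receives one more user, and the following user selects it. Its profit is therefore

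$$\frac{p-c}{N+(p-q)/\beta}=\beta\,\frac{p-c}{p-q+B}.$$

This increases in $p$ whenever $q<c+B$. If all PoIs priced at cost, the users would follow Round-Robin. But each PoI would rather post $p_{\max}$ and wait until the reward on its aging record brings the next customer. ∎

## IV. Steady State of the Linear Reward Mechanism

We first determine how users respond to arbitrary prices. Let $\theta_n=p_n/\beta$, and let $Y$ be a real random variable with density proportional to $e^{-y}\prod_{m=1}^N(y+\theta_m)^+$.

**Theorem 1 (Stationary Ages and Market Shares).** *For any fixed prices, the density on $[0,\infty)^N$ proportional to*

$$\exp\big(-\max_n(\Delta_n-\theta_n)\big)$$

*is stationary for the ages. Under this law, the mean reward per user is $B$, and the shares and mean ages are*

$$x_n=\mathbb E\Big[\frac1{Y+\theta_n}\Big],\qquad \overline\Delta_n=\frac{N+1}2+\frac{p_n-\bar p}{2\beta}.\tag{3}$$

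*From any initial state, the long-run shares are almost surely given by (3), and*

$$\overline\Delta=\frac{N+1}2+\frac{\hat p-\bar p}{2\beta}.\tag{4}$$

*Proof.* We verify stationarity, compute the moments, and then remove the initial state.

**Step 1):** Let $M=\max_n(\Delta_n-\theta_n)$, and let $M_{-n}$ be the same maximum without PoI $n$. Suppose that the ages just before an arrival have unnormalized density $e^{-M}$. The user selects $n$ when $\Delta_n>M_{-n}+\theta_n$. Just after the arrival, the density on the face $\{\Delta_n=0\}$ is therefore

$$\int_{\max\{0,\,M_{-n}+\theta_n\}}^\infty e^{-(a-\theta_n)}\,da=e^{-\max\{-\theta_n,\,M_{-n}\}}=e^{-M}.\tag{5}$$

The next user comes after a time $\tau$ with density $e^{-\tau}$, which adds $\tau$ to every age and to $M$. Almost every point of the orthant is uniquely a point of a face plus $\tau(1,\dots,1)$, and this map has Jacobian one. Hence the density before the next arrival is again $e^{-M}$. Since Poisson arrivals see time averages, this is also the time-stationary law.

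**Step 2):** Consider the joint density proportional to

$$e^{-y}\,\mathbf 1\{0\le\Delta_n\le y+\theta_n\text{ for all }n\}.$$

Its marginals are the stationary law and the law of $Y$. Given $Y$, the age $\Delta_n$ is uniform on $[0,Y+\theta_n]$. Given the ages, $Y-M$ is exponential with mean one.

By (5), $x_n$ is the marginal density of $\Delta_n$ at zero, which is the first formula in (3). Integration by parts gives

$$\mathbb E[Y]=1+\sum_n\mathbb E\Big[\frac{Y}{Y+\theta_n}\Big]=N+1-\frac{\bar p}\beta.\tag{6}$$

The second formula follows from $\overline\Delta_n=(\mathbb E[Y]+\theta_n)/2$. The mean reward is $\beta\,\mathbb E[M]+\bar p=\beta(\mathbb E[Y]-1)+\bar p=B$.

**Step 3):** Define the *key* of PoI $n$ as the time of its last visit plus $r_n/\beta$. Rule (1) selects the smallest key. Let $D=(p_{\max}-p_{\min})/\beta$. After an interarrival time longer than $D$, every new key exceeds every old key, so the next $N$ users visit all $N$ PoIs.

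Suppose that these $N$ arrivals fall in a window shorter than every nonzero $|\theta_n-\theta_m|$. The new keys are then ordered by price. If another interarrival time longer than $D$ follows, the next $N$ users visit the PoIs in order of price. The state is then determined by the arrival times, up to relabeling equally priced PoIs.

This pattern occurs almost surely, so any two copies driven by the same arrivals eventually agree up to such a relabeling. Consequently, the average total age and the share of each price level have the same limits as in a stationary copy. These limits exist by the ergodic theorem. They are tail functions of the interarrival times, so they are constant and equal their stationary means. Finally, equally priced PoIs are visited in rotation and have equal shares. ∎

**Remark 1.** i) After a visit, PoI $n$ in effect rests for a time $\theta_n-\min_m\theta_m$ and then joins a first-come-first-served queue for users. This is the machine-repair queue mentioned in Section II. ii) By (4), if all prices lie in an interval of length $s$, then

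$$\rho\le\frac{s}{B+\beta+s}.\tag{7}$$

This applies when the PoIs price at cost, so small rewards suffice for passive PoIs with similar costs.

In the lemma below and in all remaining proofs, we choose the unit of money so that $\beta=1$ and $B=N$. Define

$$T_n\triangleq\frac1{x_n},\qquad \ell_n\triangleq p_n-T_n,\qquad L\triangleq\bar p-N-1.$$

Here $T_n$ is the mean time between visits to PoI $n$, and $\ell_n$ is the mean price that its customers pay net of the reward. By (3) and (6), $L=-\mathbb E[Y]$ and $\overline\Delta_n=(p_n-L)/2$. Primes on $T_n$ denote derivatives in $p_n$.

**Lemma 1 (Shape of the Demand).**

1. *$T_n$ is continuously differentiable and convex in $p_n$, with $0<T_n'\le1$. If some other PoI has a price at most $p_n$, then $T_n'=1$.*
2. *$L\le\ell_n\le L+Nx_n$ and $T_n\le N+p_n-\min_mp_m$.*
3. *If $p_n\ge p_j$, then $\ell_n\le\ell_j$.*

*Proof.* Let $X>0$ have density $g(v)\propto e^{-v}\prod_{m\ne n}(v+p_m-p_n)^+$. Then $Y+p_n$ has density proportional to $v\,g(v)$, so

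$$T_n=\mathbb E[X],\qquad \ell_n-L=\frac{\mathbb E[X^2]}{\mathbb E[X]}-\mathbb E[X]=x_n\operatorname{Var}(X).\tag{8}$$

**Step 1):** Let $h(y)=e^{-y}\prod_{m\ne n}(y+p_m)^+$, which does not depend on $p_n$. Put

$$H(z)=\int_z^\infty h,\qquad \nu(z)=\frac{h(z)}{H(z)},\qquad \mu(z)=\frac1{H(z)}\int_z^\infty H.$$

Then $T_n=\mu(-p_n)$, $g(0)=\nu(-p_n)$ and $\mu'=\nu\mu-1$. Thus $T_n'=1-g(0)T_n$. This is continuous and at most one, and it equals one unless PoI $n$ is strictly cheapest.

Suppose that it is strictly cheapest. The function

$$R(v)\triangleq-\frac{g'(v)}{g(v)}=1-\sum_{m\ne n}\frac1{v+p_m-p_n}$$

is strictly increasing and concave on $[0,\infty)$. Integration by parts gives $\mathbb E[R(X)]=g(0)$ and $\mathbb E[XR(X)]=1$. Hence $T_n'=\operatorname{Cov}(X,R(X))>0$. It follows that $\mu$ is decreasing everywhere, so

$$\mathbb E[X-v\mid X>v]=\mu(v-p_n)\le T_n\qquad(v\ge0).\tag{9}$$

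At $z=-p_n$ we have $\nu'=\nu\,(\nu-R(0))$. With $\widetilde R=R-R(0)$, this gives

$$T_n''=g(0)\big[(2g(0)-R(0))T_n-1\big]=g(0)\big(2T_n\mathbb E[\widetilde R(X)]-\mathbb E[X\widetilde R(X)]\big).$$

Let $S(v)=\Pr\{X>v\}$. By (9),

$$\int_0^\infty vS(v)\,dv=\int_0^\infty\mathbb E[(X-v)^+]\,dv\le T_n^2.$$

So the probability density $S/T_n$ has mean at most $T_n$. Since $R'$ is positive and decreasing, Chebyshev's association inequality gives $\int vR'S\le T_n\int R'S$. Using (9) again,

$$\mathbb E[X\widetilde R(X)]=\int_0^\infty R'(v)\,\mathbb E[X\mathbf 1_{\{X>v\}}]\,dv\le\int_0^\infty R'(v)(v+T_n)S(v)\,dv\le2T_n\mathbb E[\widetilde R(X)].$$

Therefore $T_n''\ge0$, which proves part 1.

**Step 2):** Write $X=p_n-\min_jp_j+V$. Then $V>0$ has density proportional to $e^{-v}\prod_{m\ne n}(v+d_m)$, where $d_m=p_m-\min_jp_j\ge0$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial of these $N-1$ numbers. Expanding the product shows that $V$ is a gamma variable with random shape $N-J$, where

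$$\Pr\{J=j\}\propto\sigma_j\,(N-1-j)!.$$

Thus $\mathbb E[V]\le N$ and $\operatorname{Var}(V)=N-\mathbb E[J]+\operatorname{Var}(J)$.

By Newton's inequalities, the sequence $\sigma_j/\binom{N-1}j$ is log-concave. Hence $\kappa(j)=(j+1)\Pr\{J=j+1\}/\Pr\{J=j\}$ is nonincreasing on the support of $J$, and

$$\mathbb E[J(J-1)]=\mathbb E[J\kappa(J)]\le\mathbb E[J]\,\mathbb E[\kappa(J)]=(\mathbb E[J])^2.$$

So $\operatorname{Var}(J)\le\mathbb E[J]$ and $\operatorname{Var}(X)\le N$. Part 2 now follows from (8).

**Step 3):** Keep the law of $Y$ fixed, and let $\psi(t)=t-1/\mathbb E[(Y+t)^{-1}]$ for $t\ge\min_mp_m$. Then $\ell_n=\psi(p_n)$. The function $\psi$ is continuous, and in the interior of its domain

$$\psi'(t)=1-\frac{\mathbb E[(Y+t)^{-2}]}{(\mathbb E[(Y+t)^{-1}])^2}\le0.$$

This proves part 3. ∎

## V. Price of Anarchy: Pure Equilibria

With $\beta=1$, the profit can be written as $\Pi_n=1+(\ell_n-c_n)x_n$. The reward therefore acts as a flat payment to each PoI, however rarely it is visited. By Lemma 1, a PoI cannot change $\ell_n$ without becoming strictly cheapest. If $\ell_n<c_n$, it wants as few customers as possible. This leads to our first result on equilibria.

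**Theorem 2 (Pure Equilibria).** *For any costs and any $\beta>0$, the following hold.*

*(a) If $B\ge p_{\max}-c_n$, then $p_{\max}$ is a strictly dominant strategy for PoI $n$.*

*(b) There is a pure equilibrium with $p_n=p_{\max}$ for all $n\ge3$.*

*(c) In every pure equilibrium,*

$$\sum_{n:\,p_n<p_{\max}}(c_n-c_2)^+\le B,$$

*and every PoI at the cap has $\overline\Delta_n\ge(p_{\max}-c_2)/(2\beta)$.*

*In particular, for $N\ge3$ some pure equilibrium has*

$$\rho\ge1-\frac N{N-2}\cdot\frac{B+\beta}{p_{\max}-c_2}.$$

*Proof.* We first characterize best responses and then prove the three parts in turn.

**Step 1):** Posting $p_{\max}$ earns a positive profit, so every best response exceeds $c_n$ and hence $p_{\min}$. For $p_n\ge c_n$, Lemma 1 gives

$$T_n^2\,\frac{\partial\Pi_n}{\partial p_n}=T_n-(p_n-c_n)T_n'\ \ge\ c_n-\ell_n,\tag{10}$$

with equality unless PoI $n$ is strictly cheapest.

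Lemma 1 also shows that $p_n=\phi(T_n)$ for an increasing concave function $\phi$. So $\Pi_n=x_n\phi(1/x_n)-c_nx_n$ is concave in $x_n$. Since $\partial x_n/\partial p_n<0$, the profit is quasiconcave in $p_n$, and first-order conditions suffice for a best response. By (3), the profits are continuous in the price vector.

**Step 2):** The variable $X-p_n$ from Lemma 1 has mean $-\ell_n$ and density proportional to $h(y)\mathbf 1\{y>-p_n\}$. Compare it with the density proportional to $e^{-y}(y+p_{\max})^{N-1}$ on $y>-p_{\max}$, whose mean is $N-p_{\max}$. The ratio of the first density to the second is nondecreasing, and it is nonconstant if $p_n<p_{\max}$. In that case $\ell_n<p_{\max}-N$. Under the hypothesis of (a), this is at most $c_n$. By (10), $\Pi_n$ is then strictly increasing on $[c_n,p_{\max}]$, which proves (a).

**Step 3):** Fix $p_3=\dots=p_N=p_{\max}$. By the Debreu–Fan–Glicksberg theorem [17, Theorem 1.2], a game on compact intervals has a pure equilibrium if each payoff is continuous and is quasiconcave in the player's own strategy. So the game between PoIs 1 and 2 has one.

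One of these two PoIs, say $i$, is not strictly cheapest. It gains nothing by lowering its price, so (10) gives

$$\ell_i\le c_i\le c_2.\tag{11}$$

For $n\ge3$, part 3 of Lemma 1 gives $\ell_n\le\ell_i\le c_n$. By (10), the cap is a best response for PoI $n$. This proves (b).

**Step 4):** The argument for (11) applies in every pure equilibrium, so $L\le\ell_i\le c_2$. The age bound follows from $\overline\Delta_n=(p_n-L)/2$. If $p_n<p_{\max}$, the derivative in (10) vanishes, and so

$$c_n\le\ell_n\le L+Nx_n\le c_2+Nx_n.$$

Summing $(c_n-c_2)^+\le Nx_n$ over these PoIs proves (c). The PoA bound follows from (b), (c) and (2). ∎

**Remark 2.** i) For $N\ge3$ and any fixed $\beta$, the equilibrium age in (b) grows without bound with the cap. ii) If the costs are evenly spaced with spread $s>0$, part (c) allows at most $2+\sqrt{2BN/s}$ PoIs below the cap. iii) If all costs equal $c$ and $B<p_{\max}-c$, then (10) shows that $p_1=\dots=p_N=c+B$ is also an equilibrium. Its age is optimal, and its markup equals the reward exactly. The next section shows that such fresh equilibria disappear in large markets with continuously distributed costs.

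## VI. Price of Anarchy: General Equilibria and Large Markets

We now allow mixed strategies, and expectations in this section are over the equilibrium prices. If $B\ge p_{\max}-c_1$, all PoIs post the cap by Theorem 2(a), and $\rho=0$. The next theorem treats the remaining case.

**Theorem 3 (Prices in Every Equilibrium).** *If $B<p_{\max}-c_1$, then every equilibrium, pure or mixed, satisfies*

$$c_1+B-\beta\sqrt N\ \le\ \mathbb E[\bar p]\ \le\ c_2+B+\beta\tag{12}$$

*and*

$$\frac1N\sum_n(c_n-c_1)\,\mathbb E[p_{\max}-p_n]\ \le\ 7\,(p_{\max}-c_1)^2\,\frac{\beta+c_2-c_1}{B}.\tag{13}$$

*Proof.* We bound the profit from deviating to the cap. We apply this bound first to one low-cost PoI and then to all PoIs together. Let

$$W\triangleq p_{\max}-L\ge N+1,\qquad w\triangleq\mathbb E[W],\qquad K\triangleq p_{\max}-c_1>N.$$

By continuity, every price in the support of an equilibrium strategy is a best response. In particular, $p_n>c_n$ almost surely.

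**Step 1):** Fix any price vector, and let PoI $n$ move to the cap. Since $T_n'\le1$ and $\ell_n\ge L$, its new mean time between visits is at most

$$T_n+p_{\max}-p_n=p_{\max}-\ell_n\le W,$$

where all terms refer to the original prices. In equilibrium, therefore,

$$\mathbb E[\Pi_n]\ge\mathbb E\Big[\frac{p_{\max}-c_n}{W}\Big].\tag{14}$$

**Step 2):** Let $q$ be the largest price in the union of the supports of PoIs 1 and 2, and let it belong to the support of PoI $i\in\{1,2\}$. When PoI $i$ posts $q$, the other of the two almost surely posts at most $q$, so $T_i'=1$.

Lowering $q$ is feasible and does not raise the expected profit. The derivative of $\Pi_i$ is bounded, so we may differentiate under the expectation. With $p_i=q$, we obtain

$$\mathbb E\big[x_i-(q-c_i)x_i^2\big]\ge0.$$

Multiplying by $q-c_i>0$ gives $\mathbb E[\Pi_i]\ge\mathbb E[\Pi_i^2]\ge(\mathbb E[\Pi_i])^2$. Since $q$ is a best response, the equilibrium profit of PoI $i$ is at most one.

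By (14) and Jensen's inequality, $w\ge p_{\max}-c_i\ge p_{\max}-c_2$. Equivalently, $\mathbb E[L]\le c_2$, which is the upper bound in (12).

**Step 3):** The definitions of $L$ and $W$ give

$$\sum_n\Pi_n=N+1+\sum_n(L-c_n)x_n,\qquad \sum_n\frac{p_{\max}-c_n}W=N+\sum_n\frac{L-c_n}W.$$

Let $\xi_n=x_n-1/W$. Summing (14) over $n$ yields $\mathbb E\big[\sum_n(c_n-L)\xi_n\big]\le1$. Since $T_n\le p_n-L\le W$, we also have

$$\xi_n\ge\frac1{p_n-L}-\frac1W\ge\frac{p_{\max}-p_n}{W^2}\ge0.\tag{15}$$

Now write $c_n-L=(c_n-c_1)+(W-K)$ and use $\sum_n\xi_n=1-N/W$. The function

$$f(W)=(W-K)\Big(1-\frac NW\Big)=W-K-N+\frac{KN}W$$

is convex, so Jensen's inequality gives

$$\sum_n(c_n-c_1)\,\mathbb E[\xi_n]+f(w)\le1.\tag{16}$$

**Step 4):** By (15) and (16), $f(w)\le1$, which rearranges to $(w-K-1)(w-N)\le N$. Since $K>N$, this forces $w-K-1\le\sqrt N$. But $w-K-1=c_1+N-\mathbb E[\bar p]$, which proves the lower bound in (12).

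Step 2 gives $w-K\ge c_1-c_2$. As $0<1-N/w<1$, it follows that $f(w)\ge c_1-c_2$. Moreover, $\bar p\ge c_1$ implies $W\le K+N+1\le\frac52K$. Substituting these bounds and (15) into (16) gives

$$\sum_n(c_n-c_1)\,\mathbb E[p_{\max}-p_n]\le7K^2(1+c_2-c_1).$$

Dividing by $N$ and restoring $\beta$ gives (13). ∎

By (4), the paid and posted prices determine the age. This gives our main result.

**Theorem 4 (Exact PoA of Large Markets).** *Fix $B>0$, $p_{\min}$ and $p_{\max}$, and let $N\to\infty$ with $\beta=B/N$. Suppose that $c_1$ and $c_2$ tend to some $c<p_{\max}$, and that the empirical distribution of the costs converges weakly to a law with no atom at $c$. Then, uniformly over all pure and mixed equilibria,*

$$\mathbb E[\hat p]\to p_{\max},\qquad \mathbb E[\bar p]\to\min\{c+B,\,p_{\max}\},\qquad \rho\to\Big(1-\frac B{p_{\max}-c}\Big)^+.$$

*Proof.* For each $N$, either all PoIs post the cap by Theorem 2(a), or Theorem 3 applies. In both cases,

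$$\big|\mathbb E[\bar p]-\min\{c_1+B,p_{\max}\}\big|\le c_2-c_1+\frac B{\sqrt N}\to0.$$

Also, (13) holds in both cases, and its right side $\varepsilon_N$ tends to zero. For every $\eta>0$,

$$p_{\max}-\mathbb E[\hat p]\le\frac{\varepsilon_N}\eta+(p_{\max}-p_{\min})\,\frac{\#\{n:c_n<c_1+\eta\}}N.$$

Let $N\to\infty$ and then $\eta\downarrow0$. Since the limit law has no atom at $c$, we get $\mathbb E[\hat p]\to p_{\max}$. Finally, (2) and (4) give

$$\frac1{1-\rho}=1+\frac{\mathbb E[\hat p]-\mathbb E[\bar p]}{B+\beta}\to\max\Big\{1,\frac{p_{\max}-c}B\Big\}.$$

None of the error bounds depends on the equilibrium. ∎

**Remark 3.** i) The hypotheses hold almost surely for independent costs drawn from a continuous law with lower endpoint $c$. The limits do not otherwise depend on that law. Hence the PoA can be close to one even when the bound (7) for pricing at cost is close to zero. By Remark 2(iii), the no-atom condition cannot be dropped.

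ii) For $B<p_{\max}-c$, users pay $c$ net of the reward in the limit. Raising the reward within this range gains them nothing.

iii) A profit guarantee survives even if rivals change their prices over time. By the key argument in Theorem 1, a PoI that always posts the cap is visited no later than the $N$th arrival after its age passes $D$. It therefore earns at least $\beta(p_{\max}-c_n)/(p_{\max}-p_{\min}+B)$ against any strategies. We make no claim about equilibrium ages in that larger game.

## VII. A Staleness Fee

The linear reward fails because a PoI loses none of it by letting its record age. Suppose now that the provider can bill the PoIs, for example through a listing fee. It keeps the users' reward and charges PoI $n$ at rate $\beta T_n/N$, so that the payoff becomes

$$U_n=(p_n-c_n)x_n-\frac{\beta T_n}N.$$

The provider observes $T_n$, which is the average age of record $n$ at its updates. The fee needs no knowledge of the costs or of the cap.

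**Theorem 5 (PoA with a Staleness Fee).** *For any costs and any $\beta>0$, the game with payoffs $U_n$ has a pure equilibrium. In every equilibrium, pure or mixed, all prices lie in $[c_1,c_N]$ almost surely, and*

$$\rho\le\frac s{B+\beta+s}.$$

*In the long run, the fees collected cover the rewards paid.*

*Proof.* Both $\Pi_n$ and $-1/(Nx_n)$ are concave in $x_n$, so a pure equilibrium exists by the theorem quoted in Section V. The payoff has the bounded derivative

$$\frac{\partial U_n}{\partial p_n}=x_n^2\Big[T_n-\Big(p_n-c_n+\frac{T_n^2}N\Big)T_n'\Big].\tag{17}$$

**Step 1):** Let $q$ be the largest price in any equilibrium support, say that of PoI $n$. At this price, PoI $n$ is almost surely a most expensive PoI. By (3), it has the smallest share, so $T_n\ge N$. Also $T_n'=1$. The bracket in (17) is then at most $c_n-q$. If $q>c_n$, a small price cut is feasible and profitable. Hence $q\le c_N$.

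**Step 2):** Now let $q$ be the smallest price in any support, say that of PoI $n$. At this price, $T_n\le N$ almost surely. If $q<c_n$, then $q-c_n+T_n^2/N<T_n$. Since $0<T_n'\le1$, the bracket is positive, and a small price increase is profitable. Hence $q\ge c_1$.

The PoA bound now follows from (7). Since $\sum_n1/T_n=1$, the Cauchy–Schwarz inequality gives $\sum_nT_n/N\ge N$. So the fees cover the mean reward. ∎

**Remark 4.** i) The bound has the form of [1, Theorem 1], with the cost spread in place of $p_{\max}$. It is zero for identical costs.

ii) Payoffs net of the fee can be negative. In equilibrium, however, a PoI that deviates to $c_N$ has $T_n\le N+s/\beta$ by Lemma 1, so every expected payoff is at least $-(B+s)/N$. A provider that knows $s$ can return $(B+s)/N$ to each PoI as a flat rebate. This leaves the equilibria unchanged, makes all expected payoffs nonnegative, and costs the provider at most $B+s$ per user in total. For $s>0$, a PoA of at most $\epsilon\in(0,1)$ then costs at most $s/\epsilon$ per user. Without the fee, it costs $(1-\epsilon)(p_{\max}-c)$ in the limit of Theorem 4.

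## VIII. Numerical Results

The values below are evaluated from our formulas and are not simulations.

*1) Three PoIs:* Let $N=3$, $\beta=1$ and all costs be zero, so that $B=3$ and the optimal age is $2$. Let two PoIs post $q$ and the third post $p_{\max}=q+d$. By (3),

$$T_1=T_2=\frac{6+2d}{2+d},\qquad T_3=3+d.$$

By (10), these prices form an equilibrium when $q=T_1$. Formula (4) then gives $\rho=d^2/(6+d)^2$.

| $p_{\max}$ | $q$ | Mean paid price $\bar p$ | Average age | PoA |
|---|---|---|---|---|
| 4.5 | 2.50 | 2.90 | 2.13 | 0.06 |
| 10.2 | 2.20 | 2.93 | 2.97 | 0.33 |
| 20.1 | 2.10 | 2.96 | 4.57 | 0.56 |
| 100.02 | 2.02 | 2.99 | 17.85 | 0.89 |

In each row, the PoIs collect more than 96% of the reward.

*2) A Large Market:* Let the costs be uniform on $[3.00,3.02]$, with $p_{\max}=4$ and $B=0.10$. Pricing at cost gives an average age within 20% of the optimum, by (7). With selfish PoIs, Theorem 4 shows that the age is asymptotically ten times the optimum in every equilibrium, and the mean price paid tends to $3.10$. With the fee, the age is again within 20% of the optimum.

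## IX. Conclusion

We studied the linear age reward of mobile crowd-learning when the PoIs choose their prices. For Poisson arrivals, held prices and no congestion, the steady state has a closed form. It yields the exact limiting PoA of all equilibria in large markets with continuously distributed costs. In such markets the reward passes into prices, and freshness is governed by the distance from the lowest cost to the cap. A staleness fee restores a guarantee that depends on the cost spread instead. Equilibrium ages under queueing congestion, slotted arrivals or state-dependent pricing remain open.
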